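\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Unbiased Estimation without Segmentation\\ for Multiple Change-point Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noise variance of a multiple change-point model can be estimated with exactly zero bias although the change points are unknown. We ask which other parameters have this property. For piecewise i.i.d.\ data on a line, we show that a parameter has an unbiased estimator if and only if it has one for each known segmentation. On a circle this can fail, and the obstruction is precisely the cohomology of the complex of admissible segmentations. With $n$ observations and segments of length at least $L$, it first affects statistics of order about $n/(2L-1)$. For the time average of any functional of degree at most $L$, we give an explicit unbiased estimator, a jackknife of two moving-window $U$-statistics. In the absence of changes it has the smallest variance among all unbiased estimators, and it contains the equivariant variance estimator of Hao, Niu and Xiao as a special case. We also find the limiting minimax risk, over all estimators, for the time average of an arbitrary bounded functional.
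\end{abstract}

\tableofcontents

\section{Introduction}

This paper studies which parameters of a multiple change-point model can be estimated without bias when the change points are unknown. The benchmark is an oracle who is told the segmentation but not the distributions on the segments. We determine exactly when the oracle can estimate more than we can, and we construct explicit estimators for a large class of parameters. Apart from one limit theorem, all results hold for finite samples.

Most of the change-point literature is concerned with locating the changes; see \cite{NHZ,TOV} for reviews. Other features of the data, such as the variance, skewness or kurtosis of the noise, are needed to calibrate detection procedures and are often of interest themselves. It is tempting to segment first and estimate afterwards. This is unreliable when the segments are short and the changes are moderate, as in nanopore sequencing \cite{LHNXD}, because the segmentation cannot then be recovered.

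Our starting point is the work of Hao, Niu and Xiao \cite{HNX}, who showed that segmentation is unnecessary for the variance. They placed the indices on a circle and assumed only that each segment has length at least $L$. Building on the regression of lagged Rice estimators in \cite{MS}, they characterized the equivariant unbiased quadratic estimators and recommended one of them, the equivariant variance estimator (EVE). Autocovariances are treated in the same spirit in \cite{LHNXD}. These results rest on the algebra of quadratic forms, and they leave open whether second moments are special. For i.i.d.\ data, the parameters with an unbiased estimator were identified by Halmos \cite{Halmos}, and their best estimators are the $U$-statistics of Hoeffding \cite{Hoeffding}. We are not aware of a corresponding theory for unknown change points.

We develop such a theory, allowing the whole distribution to change between segments. A known segmentation makes the data exchangeable within segments. An estimator that is unbiased for every segmentation must therefore have prescribed averages over many permutation groups at once, and the question is whether these prescriptions can be met simultaneously. Our tools come from algebraic combinatorics: the descent decomposition of the symmetric group \cite{Solomon,Bjorner} for the line, and the Steinberg torus \cite{DPS} for the circle. The closest algebraic result known to us is that of Adin, Reiner and Roichman \cite{ARR} on cyclic descents, in which the same representations are exceptional as in our proof.

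The contributions are as follows. First, the EVE turns out to be a jackknife of moving sample variances, and the same formula is exactly unbiased for every kernel with at most $L$ arguments. No functional of higher degree has an estimable time average. Second, when there is no change, this estimator has minimum variance among all unbiased estimators, with no restriction to polynomial or equivariant ones, and its variance is explicit. Third, and this is our main result, Theorem~\ref{thm3} gives a necessary and sufficient condition for the oracle to have no advantage, for an arbitrary family of segmentations. The condition always holds on the line. For real-valued data on the circle of \cite{HNX} it always fails, although for long sequences only at high order. Finally, for time averages of arbitrary bounded functionals, the minimax risk has the same limit as that of the oracle.

\section{Unbiased estimation}

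\subsection{Existing estimators}

The model of \cite{HNX} is
\begin{equation}\label{loc}
X_i=\theta_i+\varepsilon_i,\qquad i\in[n]=\{1,\dots,n\},
\end{equation}
where the errors are i.i.d.\ with mean zero, variance $\sigma^2$ and kurtosis $\kappa_4$. Indices are read modulo $n$, and $\btheta$ belongs to the class $\Theta_L$ of vectors whose constant stretches on the circle have length at least $L$. For $k\le L$, the mean of $Y_k=(2n)^{-1}\sum_i(X_i-X_{i+k})^2$ is an affine function of $k$ with intercept $\sigma^2$. The EVE is the least squares intercept
\begin{equation}\label{eve}
\hat\alpha_K=\sum_{k=1}^K\frac{2(2K+1-3k)}{K(K-1)}\,Y_k,\qquad 2\le K\le L.
\end{equation}
It is unbiased over $\Theta_L$, and for constant $\btheta$,
\begin{equation}\label{evevar}
\Var(\hat\alpha_K)=\frac{\sigma^4}{n}\left(\kappa_4-1+\frac{4K+2}{K(K-1)}\right).
\end{equation}
A related estimator for segments of length at least two appears in \cite{KLB}.

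Another approach averages a statistic over blocks or moving windows, as in \cite{AF} for the variance. It applies to any functional, but windows that contain a change cause a bias. Combining several sample sizes to reduce bias is the idea of the jackknife \cite{Quenouille}, and it has been applied to window lengths in volatility estimation \cite{LLX}, where the cancellation is asymptotic. We shall see that in change-point models the cancellation can be made exact, and that the two approaches then coincide.

\subsection{Model descriptions}

Let $X_1,\dots,X_n$ be independent, with $X_i\sim P_i$ on a measurable space $\cX$ whose singletons are measurable. Each $P_i$ belongs to a class $\cP$.

\smallskip
\noindent{\bf Condition 1.} $\cP$ is convex and contains all point masses.
\smallskip

Examples are the class of all distributions on $\cX$ and the class of distributions on $\R$ with a finite fourth moment. We call $i$ a change point of $\bP=(P_1,\dots,P_n)$ if $P_i\ne P_{i+1}$. A set $\tau\subset[n]$ divides the circle into segments by a cut after each of its elements; there is a single segment when $|\tau|\le1$. Let $\cM_\tau$ be the set of $\bP\in\cP^n$ whose change points all lie in $\tau$. A model class is specified by a nonempty family $\Delta$ of admissible sets $\tau$:
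\[
\cM(\Delta)=\bigcup_{\tau\in\Delta}\cM_\tau .
\]
Since $\cM_\rho\subset\cM_\tau$ for $\rho\subset\tau$, we assume that $\Delta$ is closed under taking subsets. Thus $\Delta$ is a simplicial complex. The circular and classical model classes of \cite{HNX} correspond to
\[
\Delta_L=\{\tau:\text{ all segments of $\tau$ have length at least }L\},\qquad
\Delta_L^c=\{\tau:\ \tau\cup\{n\}\in\Delta_L\}.
\]
Throughout, $L\ge2$ and $n>2L$. In general we call $\Delta$ \emph{classical} if $\tau\cup\{n\}\in\Delta$ whenever $\tau\in\Delta$. This means that the data lie on a line, with no link between $P_n$ and $P_1$.

A statistic is a measurable function on $\cX^n$ that is integrable under $P^n$ for every $P\in\cP$. It is then integrable under every $\bP\in\cP^n$, because $P_1\otimes\dots\otimes P_n\le n^n\bar P^{\,n}$ for $\bar P=n^{-1}\sum_iP_i$. A parameter is a real function $\Psi$ on $\cM(\Delta)$. It is \emph{estimable} if one statistic $T$ satisfies $\E_{\bP}T=\Psi(\bP)$ on all of $\cM(\Delta)$. It is \emph{oracle estimable} if for each $\tau\in\Delta$ some statistic $T_\tau$ satisfies $\E_{\bP}T_\tau=\Psi(\bP)$ on $\cM_\tau$.

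\medskip
\noindent{\bf Remark.} The oracle must remain unbiased when some of the announced jumps have size zero. This excludes discontinuous parameters, such as the number of change points, which no expectation can equal.

\subsection{An equivariant jackknife}

A functional $\psi$ on $\cP$ has degree at most $m$ if $\psi(P)=P^mh=\int h\,dP^m$ for a symmetric kernel $h$ with $m$ arguments. We first consider the time average
\[
\bar\psi=\frac1n\sum_{i=1}^n\psi(P_i).
\]
In model \eqref{loc}, if $\psi$ is translation invariant, $\bar\psi$ is simply the value of $\psi$ at the noise distribution. For $\ell\ge m$, let $\bar U_\ell$ be the average of the $U$-statistics of all $n$ circular windows of length $\ell$:
\[
\bar U_\ell=\frac1n\sum_{i=1}^n\binom{\ell}{m}^{-1}\sum_{S\subset[i+1,i+\ell],\,|S|=m}h(X_S).
\]

\begin{proposition}\label{prop1}
Assume Condition 1. For each $\bP\in\cM(\Delta_L)$ there is a number $B$ such that
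\[
\E\,\bar U_\ell=\bar\psi+(\ell+1)B,\qquad m\le\ell\le L+1.
\]
\end{proposition}

The bias is affine in the window length and vanishes at $\ell=-1$, whatever the kernel. Extrapolating to that point gives the rotation invariant estimator
\begin{equation}\label{jack}
\hat\psi_K=(K+2)\,\bar U_K-(K+1)\,\bar U_{K+1}.
\end{equation}

\begin{theorem}\label{thm1}
Assume Condition 1.
\begin{enumerate}
\item $\bar\psi$ is estimable on $\cM(\Delta_L)$ if and only if $\psi$ has degree at most $L$. If $\psi(P)=P^mh$ and $m\le K\le L$, then $\hat\psi_K$ is unbiased. For $h(x,y)=(x-y)^2/2$ it equals $\hat\alpha_K$.
\item Let $m\le K\le L$, and let $\bP\in\cM(\Delta_L)$ have $J$ change points. Suppose $\Var\,h(X_S)\le v$ for every $m$-set $S$ inside a window of length $K+1$. Then
\begin{equation}\label{varbound}
\Var(\hat\psi_K)\le \frac{m(2m+1)^2\,v}{n}.
\end{equation}
Moreover, with $g(x;P)=P^{m-1}h(x,\cdot)-\psi(P)$,
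\begin{equation}\label{linear}
\E\left(\hat\psi_K-\bar\psi-\frac mn\sum_{i=1}^ng(X_i;P_i)\right)^2\le\frac{8m^2(m+1)^2\,v}{n}\left(\frac1K+\frac{JK}{n}\right).
\end{equation}
\end{enumerate}
\end{theorem}

For a bounded kernel, \eqref{varbound} gives the rate $n^{-1/2}$ uniformly in the number, locations and sizes of the changes. When $K\to\infty$ and $JK/n\to0$, \eqref{linear} shows that $\hat\psi_K$ has the same leading term as the length-weighted average of the $U$-statistics of the true segments.

For the next result, recall the Hoeffding decomposition under $P^m$,
\[
h(x_1,\dots,x_m)=\psi(P)+\sum_{r=1}^m\ \sum_{A\subset[m],\,|A|=r}g_r(x_A),
\]
where $g_r$ is symmetric and integrates to zero in each argument. Put $\delta_r^2=P^rg_r^2$.

\begin{theorem}\label{thm2}
Assume Condition 1 and $m\le K\le L$. Let $P_1=\dots=P_n=P\in\cP$ with $P^mh^2<\infty$. Then
\begin{equation}\label{exact}
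\Var(\hat\psi_K)=\frac1n\sum_{r=1}^m\binom mr^2\,\frac{r(K+1)-1}{\binom Kr}\,\delta_r^2 .
\end{equation}
Every statistic $T$ that is unbiased for $\bar\psi$ on $\cM(\Delta_L)$ satisfies $\Var(T)\ge\Var(\hat\psi_L)$, with equality only if $T=\hat\psi_L$ almost surely.
\end{theorem}

Formula \eqref{evevar} is the case $m=2$, $\delta_1^2=(\kappa_4-1)\sigma^4/4$, $\delta_2^2=\sigma^4$. The theorem also gives the exact cost of not knowing the segmentation. An oracle who is given $n/L$ segments of length $L$ averages their $U$-statistics. The resulting variance is \eqref{exact} with $K=L$ and with $L$ in place of $r(L+1)-1$. Thus the $r$-th Hoeffding component is inflated by the factor $r+(r-1)/L$, and the linear component is not inflated at all.

\medskip
\noindent{\bf Remark.} In model \eqref{loc} with Gaussian errors, $\hat\alpha_L$ has minimum variance at constant $\btheta$ even among the estimators that are only required to be unbiased in that Gaussian model; see Appendix~\ref{appA}.

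\subsection{Estimable parameters}

We now allow arbitrary parameters and arbitrary model classes. A statistic has \emph{order} at most $d$ if it is a finite sum of statistics that each depend on at most $d$ observations. Quadratic estimators have order at most $2$, and every statistic has order at most $n$. Let $H^k(\Delta)$ be the $k$-th simplicial cohomology group of $\Delta$ with real coefficients, and let $|\cX|\le\infty$ be the number of points of $\cX$.

\begin{theorem}\label{thm3}
Assume Condition 1. For any $\Delta$ and any $d\ge1$, the following are equivalent.
\begin{enumerate}
\item Every parameter on $\cM(\Delta)$ with oracle estimators of order at most $d$ is estimable.
\item Every such parameter has an unbiased estimator that is a linear combination of these oracle estimators evaluated at permutations of the data.
\item $H^k(\Delta)=0$ for all $k$ with $1\le k\le d$ and $k<|\cX|$.
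\end{enumerate}
\end{theorem}

The estimator in (ii) again has order at most $d$, and it is bounded or polynomial if the oracle estimators are. A classical family is a cone with apex $n$, so it has no cohomology in positive degrees. Taking $d=n$ gives the following.

\begin{corollary}\label{cor1}
Assume Condition 1, and let $\Delta$ be classical, for instance $\Delta=\Delta_L^c$. A parameter on $\cM(\Delta)$ is estimable if and only if it is oracle estimable.
\end{corollary}

For finite $\cX$ this reads as follows. A parameter of data on a line is estimable if and only if, for each admissible segmentation, it is a polynomial whose degree in the probabilities of each segment is at most the length of that segment.

The circle behaves differently. For the simplest example take $n=2L+1$, so that a nonconstant $\bP\in\cM(\Delta_L)$ has one segment of length $L+1$ and one of length $L$. Let $\Psi$ be the mean of the longer segment minus the mean of the shorter one, and zero if there is no change. The oracle uses a difference of two sample means. Suppose that $T$ were unbiased, even just in model \eqref{loc} with $N(0,1)$ errors, and put $a_i=\E_{\btheta=0}(TX_i)$. Differentiating $\E_{\btheta}T$ at zero along the indicator of an arc shows that the $a_i$ sum to $1$ over every arc of length $L+1$, and to $-1$ over every arc of length $L$. Summing over rotations gives $(L+1)\sum_ia_i=n$ and $L\sum_ia_i=-n$, which is impossible.

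Such parameters exist for every $n$, but their order grows with $n$. Let $d_{n,L}$ be the smallest $k\ge1$ with $H^k(\Delta_L)\ne0$. By Theorem~\ref{thm3}, for infinite $\cX$ this is the smallest order at which the oracle has an advantage.

\begin{theorem}\label{thm4}
For all $L\ge2$ and $n>2L$, the number $d_{n,L}$ is finite, and
\[
d_{n,L}\ge\frac{n-3L+2}{2L-1}.
\]
If $n\ge2L+10$, then also $d_{n,L}<n/(2L-1)$.
\end{theorem}

The two bounds leave at most two possible values. Finiteness follows from the Lefschetz fixed point theorem applied to the rotation of the indices. The symmetry that makes \eqref{eve} and \eqref{jack} simple is therefore also what forces some oracle estimable parameter to be lost.

\subsection{Minimax risk}

If $\psi$ does not have degree at most $L$, Theorem~\ref{thm1} rules out unbiased estimation of $\bar\psi$. We now ask what arbitrary estimators can achieve. In this subsection Condition 1 is replaced by the assumption that $\cP$ is dominated by a $\sigma$-finite measure, so parametric families are allowed. Define the minimax risk and its oracle version by
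\[
r_n=\inf_T\max_{\tau\in\Delta_L}\sup_{\bP\in\cM_\tau}\E|T-\bar\psi|,\qquad
r_n^O=\max_{\tau\in\Delta_L}\inf_T\sup_{\bP\in\cM_\tau}\E|T-\bar\psi|,
\]
and let $\cE_L(\psi)=\inf_h\sup_{P\in\cP}|\psi(P)-P^Lh|$, where $h$ ranges over bounded kernels.

\begin{theorem}\label{thm5}
Let $\cP$ be dominated and $\psi$ bounded. Then $r_n\ge r_n^O\ge(1-2L/n)\,\cE_L(\psi)$, and for fixed $L$,
\[
\lim_{n\to\infty}r_n=\lim_{n\to\infty}r_n^O=\cE_L(\psi).
\]
\end{theorem}

The lower bound is the familiar duality between approximation and moment matching \cite{LNS,CL}; see \cite{TKV} for a related problem with known groups. The new point is that the bound is attained without the segmentation. For example, with Bernoulli$(p)$ observations and $\psi=|2p-1|$, the limit is the error of best approximation of $|x|$ on $[-1,1]$ by polynomials of degree $L$. This is about $0.28/L$ for large $L$ \cite{Bernstein}.

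\section{Examples}

\subsection{Third cumulant}

Let $\psi$ be the third cumulant, whose $U$-statistic is Fisher's $k_3$. For $3\le K\le L$, formula \eqref{jack} estimates the third cumulant of the noise in \eqref{loc} without bias. For $N(0,1)$ errors,
\[
g_1=\tfrac13x^3-x,\qquad g_2=-\tfrac12\{(x^2-1)y+(y^2-1)x\},\qquad g_3=2xyz,
\]
so $(\delta_1^2,\delta_2^2,\delta_3^2)=(2/3,1,4)$. Table~\ref{tab1} is computed from \eqref{exact}. Both rows tend to $6$, the asymptotic value for an i.i.d.\ sample.

\begin{table}[ht]
\centering
\caption{Variance multiplied by $n$ for the third cumulant, with $N(0,1)$ errors and no change.}\label{tab1}
\smallskip
\begin{tabular}{lcccc}
\hline
&$L=3$&$L=5$&$L=10$&$L=20$\\
\hline
$\hat\psi_L$&71.00&22.70&11.27&8.16\\
Oracle with segments of length $L$&27.00&12.50&8.33&7.02\\
\hline
\end{tabular}
\end{table}

\subsection{Segments of length two}

The value $\psi(P_i)$ at a single time also has an explicit unbiased estimator. For a symmetric kernel $h$ with $L$ arguments, define
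\[
A_i(h)=\sum_{a=0}^{L-1}h\big(X_{[i-a,\,i-a+L-1]}\big)-\sum_{a=1}^{L-1}h\big(X_{[i-a,\,i-a+L]\setminus\{i\}}\big).
\]

\begin{proposition}\label{prop2}
Under Condition 1, $\E A_i(h)=P_i^Lh$ on $\cM(\Delta_L)$. In model \eqref{loc} with $\E|\varepsilon_1|^k<\infty$ and $k\ge2$, the $k$-th cumulant of the noise has an unbiased estimator over $\Theta_2$ whenever $n\ge3(k-1)$.
\end{proposition}

Thus, in the largest model class of \cite{HNX}, every cumulant is estimable from a long enough sequence. This does not conflict with Theorem~\ref{thm1}, because in \eqref{loc} all segments share one noise distribution.

\subsection{Unbiased risk estimation}

Theorem~\ref{thm3} also covers parameters that are not time averages. Let $P^mh^2<\infty$ on $\cP$ and $L\ge2m$. The oracle can estimate each product $\psi(P_i)\psi(P_j)$ by $h(X_S)h(X_{S'})$, where $S$ and $S'$ are disjoint subsets of the segments containing $i$ and $j$. Hence $\bar\psi^2$ has oracle estimators of order $2m$. It follows that $\bar\psi^2$ is estimable on $\cM(\Delta_L^c)$, and on $\cM(\Delta_L)$ once $n>2m(2L-1)+3L-2$. So is the exact risk $\Var(\hat\psi_K)=\E\hat\psi_K^2-\bar\psi^2$, although it depends on the unknown positions of the changes.

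\section{Discussion}

The exact unbiasedness of the EVE is an instance of a general fact. For piecewise i.i.d.\ data on a line, knowing the segmentation never enlarges the set of estimable parameters. On a long circle it does so only at orders that are unlikely to arise in practice. For time averages we recommend \eqref{jack}, which needs only a routine for the ordinary $U$-statistic.

Some questions remain. Theorem~\ref{thm3} concerns existence, and its proof gives neither a variance bound nor an efficient algorithm for a general parameter. The optimality in Theorem~\ref{thm2} holds at models without changes; for unbounded kernels the constant $v$ in \eqref{varbound} grows with the jumps, as the risk of the EVE does. Finally, Proposition~\ref{prop2} shows that a common noise distribution enlarges the set of estimable parameters, and we have not characterized that larger set.

\appendix

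\section{Proof of Theorems~\ref{thm1} and \ref{thm2}}\label{appA}

Let $G_\tau$ be the subgroup of the symmetric group $\Sn$ that preserves each segment of $\tau$. It is generated by the transpositions $(i,i+1)$ with $i\notin\tau$. For a statistic $T$, let $R_\tau T$ be its average over all permutations of the arguments by $G_\tau$. Then $\E R_\tau T=\E T$ on $\cM_\tau$. We begin with a version of the completeness argument of \cite{Halmos}.

\begin{lemma}\label{complete}
Under Condition 1, if $\E T=0$ on $\cM_\tau$, then $R_\tau T$ is identically zero.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{complete}.} Fix $x\in\cX^n$ and $u_1,\dots,u_n>0$. Give each segment $I$ the distribution proportional to $\sum_{i\in I}u_i\delta_{x_i}$. After clearing denominators, $\E T$ is a polynomial in $u$ that vanishes on the positive orthant. Its coefficient of $u_1\cdots u_n$ is $|G_\tau|\,R_\tau T(x)$. \qed

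\medskip
For a vector $a=(a_1,\dots,a_{m-1})$ of positive integers, called gaps, write $|a|=\sum_ja_j$ and $S(i,a)=\{i,\,i+a_1,\,i+a_1+a_2,\dots,i+|a|\}$. For $m=1$ the vector $a$ is empty.

\medskip
\noindent{\bf Proof of Proposition~\ref{prop1}.} Let $|a|\le L$. At most one of $i,\dots,i+|a|-1$ is a change point. If there is none, $\E h(X_{S(i,a)})=\psi(P_i)$. If a change point $t$ separates the first $j$ elements of $S(i,a)$ from the others, then $P_i=P_t$ and the expectation is $(P_t^j\otimes P_{t+1}^{m-j})h$. For given $t$ and $j$ this happens for exactly $a_j$ values of $i$. Therefore
\[
\E\,\frac1n\sum_{i=1}^nh(X_{S(i,a)})=\bar\psi+\sum_{j=1}^{m-1}a_j\beta_j,\qquad
\beta_j=\frac1n\sum_{t=1}^n\left\{(P_t^j\otimes P_{t+1}^{m-j})h-\psi(P_t)\right\}.
\]
The statistic $\bar U_\ell$ is the average of $n^{-1}\sum_ih(X_{S(i,a)})$ when $a$ is the gap vector of a uniformly chosen $m$-subset of $\{1,\dots,\ell\}$. Such a subset divides $[0,\ell+1]$ into $m+1$ intervals with exchangeable lengths, so each gap has mean $(\ell+1)/(m+1)$. The claim follows with $B=\sum_j\beta_j/(m+1)$. \qed

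\medskip
\noindent{\bf Proof of Theorem~\ref{thm1}.} (i) Unbiasedness is immediate from Proposition~\ref{prop1}. Conversely, let $T$ be unbiased for $\bar\psi$. Take $P_1=\dots=P_L=P$, and let the other $P_i$ be a fixed point mass $\delta_x$. Then
\[
L\psi(P)=n\,P^LT(\,\cdot\,,x,\dots,x)-(n-L)\psi(\delta_x),
\]
and symmetrizing the kernel shows that $\psi$ has degree at most $L$.

Since $n>2K$, the sets $S(i,a)$ with $|a|\le K$ are distinct. A set with $|a|=s$ lies in $\ell-s$ windows of length $\ell\in\{K,K+1\}$. Hence $\hat\psi_K=\sum_Sb_Sh(X_S)$, where $b_{S(i,a)}=c_m(|a|)/n$ and
\begin{align}
c_m(s)&=\frac{(K+2)(K-s)}{\binom Km}-\frac{(K+1)(K+1-s)}{\binom{K+1}m}
=\frac{m(K+1)-1-(m+1)s}{\binom Km}\label{weights}\\
&=(m+1)\frac{K-s}{\binom Km}-\frac{m}{\binom K{m-1}}.\label{weights2}
\end{align}
For $m=2$, \eqref{weights} gives the coefficients in \eqref{eve}.

(ii) By \eqref{weights2}, $b_S=(m+1)p(S)-m\,p'(S)$ for two rotation invariant probability distributions on $m$-sets. Under $p$ we choose a window of length $K$ and then $m$ of its points. Under $p'$ we choose one point and then $m-1$ of the next $K$ points. All choices are uniform. A given index is selected with probability $m/n$ under either distribution. A given pair is selected with probability at most $m(m-1)/(nK)$ under $p$, and at most $\{(m-1)+(m-1)(m-2)\}/(nK)$ under $p'$. Thus $\sum_{S\ni i}b_S=m/n$, and for $i\ne j$,
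\begin{equation}\label{sums}
\sum_S|b_S|\le2m+1,\qquad\sum_{S\ni i}|b_S|\le\frac{m(2m+1)}n,\qquad\sum_{S\ni i,j}|b_S|\le\frac{m(m-1)(2m+1)}{nK}.
\end{equation}

Let $h(X_S)=\sum_{A\subset S}h_{S,A}$ be the orthogonal decomposition of a function of independent variables \cite{ES}. The component of $\hat\psi_K$ indexed by $A$ is $F_A=\sum_{S\supset A}b_Sh_{S,A}$, and by the Cauchy--Schwarz inequality
\begin{equation}\label{cs}
\E F_A^2\le\Big(\sum_{S\supset A}|b_S|\Big)\sum_{S\supset A}|b_S|\,\E h_{S,A}^2 .
\end{equation}
We have $\sum_{A\ne\emptyset}\E h_{S,A}^2\le v$. Summing \eqref{cs} over $A\ne\emptyset$ and using \eqref{sums} gives \eqref{varbound}. Summing over $|A|\ge2$ gives
\[
\sum_{|A|\ge2}\E F_A^2\le\frac{m(m-1)(2m+1)^2v}{nK}\le\frac{4m^2(m+1)^2v}{nK}.
\]
If $P_{i-K}=\dots=P_{i+K}$, then $F_{\{i\}}=(m/n)g(X_i;P_i)$. There are at most $2KJ$ other indices $i$. Each of them lies in a block of $m$ consecutive observations with law $P_i$, so $\E g(X_i;P_i)^2\le v$. By \eqref{sums} and \eqref{cs}, the $L^2$ norm of $F_{\{i\}}-(m/n)g(X_i;P_i)$ is then at most $2m(m+1)\sqrt v/n$. Orthogonality gives \eqref{linear}. \qed

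\medskip
\noindent{\bf Proof of Theorem~\ref{thm2}.} In any window, the $U$-statistic of $h$ equals $\psi(P)$ plus the sum over $r$ of $\binom mr$ times the $U$-statistic of $g_r$. The coefficients in \eqref{jack} do not depend on the kernel, so
\[
\hat\psi_K-\psi(P)=\sum_{r=1}^m\binom mr\frac1n\sum_{i=1}^n\sum_{|a|\le K}c_r(|a|)\,g_r(X_{S(i,a)}),
\]
where $a$ has $r-1$ entries. The terms are orthogonal. We have $\sum_ac_r(|a|)=1$, and the mean gap found in the proof of Proposition~\ref{prop1} gives $\sum_a|a|\,c_r(|a|)=0$. Since $c_r$ in \eqref{weights} is an affine function, these two identities imply
\[
\sum_ac_r(|a|)^2=c_r(0)=\frac{r(K+1)-1}{\binom Kr}.
\]
This proves \eqref{exact}.

Let $T$ be unbiased with finite variance under $P^n$, and put $T_0=T-\hat\psi_L$. Let $U$ be the $U$-statistic of a window $[i+1,i+\ell]$ with $\ell\in\{L,L+1\}$. Since $n>2L$, the set $\tau=\{i,i+\ell\}$ is in $\Delta_L$, so $R_\tau T_0=0$ by Lemma~\ref{complete}. Both $U$ and $P^n$ are invariant under $G_\tau$. Hence $\E(T_0U)=\E\{(R_\tau T_0)U\}=0$. As $\hat\psi_L$ is a linear combination of such $U$, we obtain $\Var(T)=\Var(\hat\psi_L)+\E T_0^2$. \qed

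\medskip
For the remark after Theorem~\ref{thm2}, take the same $\tau$ in the Gaussian model. The two segment sums and $\sum_iX_i^2$ form a complete sufficient statistic. At constant $\btheta$, an unbiased estimator of zero with finite variance is therefore uncorrelated with $\sum_iX_i^2$ and with the squared sum over any window of length $L$ or $L+1$. By \eqref{jack}, $\hat\alpha_L$ is a linear combination of these statistics, and we conclude as before.

\section{Proof of Theorem~\ref{thm3}}\label{appB}

Let $V$ be a finite-dimensional real representation of $\Sn$ with an invariant inner product. Let $V_\tau$ be the subspace fixed by $G_\tau$. The average $R_\tau$ over $G_\tau$ is the orthogonal projection onto $V_\tau$. For $\rho\subset\tau$ we have $V_\rho\subset V_\tau$, and $V_{[n]}=V$.

Call a family $t_\tau\in V_\tau$, $\tau\in\Delta$, \emph{compatible} if $R_\rho t_\tau=t_\rho$ whenever $\rho\subset\tau$. We say that $V$ \emph{glues} if every compatible family has the form $t_\tau=R_\tau t$ for one $t\in V$. Equivalently, any linear forms $\phi_\tau$ on $V_\tau$, $\tau\in\Delta$, that agree under restriction have a common linear extension to $V$. A direct sum glues if and only if each summand does.

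Let $Z=\{x\in\R^n:\sum_ix_i=0\}$. The exterior powers $\Lambda^kZ$, $0\le k\le n-1$, are irreducible representations \cite[Proposition 3.12]{FH}. We treat the other irreducible representations first.

\begin{lemma}\label{nonhook}
If $V$ is irreducible and not isomorphic to any $\Lambda^kZ$, then $V$ glues for every $\Delta$.
\end{lemma}

\begin{lemma}\label{hook}
For every $\tau$ we have $(\Lambda^kZ)_\tau=\Lambda^k(Z_\tau)$. The trivial representation $\Lambda^0Z$ always glues. For $1\le k\le n-1$, $\Lambda^kZ$ glues if and only if $H^k(\Delta)=0$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{nonhook}.} We construct one decomposition of $V$ that is adapted to all the $V_\tau$. Deducing such a decomposition from the exactness of a complex is a standard device; see \cite[Chapter 1]{PP}. For $\eta\subset\tau\subset[n]$, let $C(\eta,\tau)$ be the cochain complex whose term of degree $q$ is
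\[
\bigoplus_{\eta\subset\rho\subset\tau,\ |\rho|=q}V_\rho .
\]
Its differential is $(\delta f)_\rho=\sum_j(-1)^jf_{\rho\setminus\{i_j\}}$ for $\rho=\{i_0<i_1<\cdots\}$, where absent terms are zero. Call the complex \emph{good} if its cohomology vanishes in all degrees below $|\tau|$.

\emph{Step 1: $C(\{i\},\tau)$ is good for $i\in\tau$.} This is essentially the classical descent decomposition \cite{Solomon,Bjorner}. After a rotation we may take $i=n$. Every irreducible representation is a summand of the regular one, so in this step we may replace $V$ by the space of functions on $\Sn$, with the action by right translation. Then $V_\rho$ consists of the functions that are constant on the cosets $\pi G_\rho$.

Put $D(\pi)=\{j<n:\pi(j)>\pi(j+1)\}\cup\{n\}$, and let $f_\pi$ be the indicator of $\pi G_{D(\pi)}$. Since $\pi$ is the lexicographically first element of this coset, the $f_\pi$ are linearly independent. If $n\in\rho$, each coset of $G_\rho$ contains exactly one $\pi$ that is increasing on every segment of $\rho$, that is, with $D(\pi)\subset\rho$. For this $\pi$ we have $f_\pi\in V_\rho$. By counting, $\{f_\pi:D(\pi)\subset\rho\}$ is a basis of $V_\rho$.

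The complex therefore splits into one summand for each $\pi$ with $D(\pi)\subset\tau$, having a copy of $\R$ for each $\rho$ with $D(\pi)\subset\rho\subset\tau$. If $D(\pi)\ne\tau$, this summand is, up to signs and a shift, the augmented cochain complex of the simplex $\tau\setminus D(\pi)$, which is exact. If $D(\pi)=\tau$, it is concentrated in degree $|\tau|$.

\emph{Step 2: $C(\emptyset,[n])$ is exact.} We use the following facts about the Steinberg torus $\mathbb T=Z/(Z\cap\mathbb Z^n)$; see \cite{DPS} and \cite[Section 7.2]{ARR}. The hyperplanes $x_i-x_j\in\mathbb Z$ divide $\mathbb T$ into simplicial cells, which are permuted by $\Sn$. The simplex
\[
\{x\in Z:\ x_1\ge x_2\ge\dots\ge x_n\ge x_1-1\}
\]
has one face of dimension $|\rho|-1$ for each nonempty $\rho\subset[n]$, obtained by making the $i$-th inequality an equality for all $i\notin\rho$. These faces represent the orbits of cells, each orbit once. The stabilizer of the face indexed by $\rho$ is $G_\rho$, which fixes it pointwise.

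An $\Sn$-equivariant cellular cochain with values in $V$ is thus a choice of a vector in $V_\rho$ for each face $\rho$ of the given dimension. Also $V_\emptyset=0$, since $V$ is irreducible and nontrivial. Hence $C(\emptyset,[n])$ is the complex of equivariant cochains, with degrees shifted by one. Over $\R$, taking invariants of a finite group commutes with cohomology, and $H^k(\mathbb T)=\Lambda^kZ^*$. The cohomology groups are therefore $\mathrm{Hom}_{\Sn}(\Lambda^kZ,V)$, which vanish by Schur's lemma.

\emph{Step 3: every $C(\emptyset,\tau)$ is good.} We use downward induction on $\tau$, starting from Step 2. For $i\in\tau$ there is a short exact sequence of complexes
\[
0\to C(\{i\},\tau)\to C(\emptyset,\tau)\to C(\emptyset,\tau\setminus\{i\})\to0 .
\]
It gives an exact sequence
\[
H^q\big(C(\emptyset,\tau)\big)\to H^q\big(C(\emptyset,\tau\setminus\{i\})\big)\to H^{q+1}\big(C(\{i\},\tau)\big).
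\]
For $q<|\tau|-1$ the outer groups vanish, by the induction hypothesis and Step 1.

\emph{Step 4: gluing.} Let $N_\tau$ be a complement of $\sum_{\rho\subsetneq\tau}V_\rho$ in $V_\tau$. It is isomorphic to the top cohomology group of $C(\emptyset,\tau)$. By Step 3 and the Euler characteristic,
\[
\dim N_\tau=\sum_{\rho\subset\tau}(-1)^{|\tau\setminus\rho|}\dim V_\rho .
\]
M\"obius inversion gives $\dim V_\tau=\sum_{\rho\subset\tau}\dim N_\rho$. The spaces $N_\rho$, $\rho\subset\tau$, span $V_\tau$ by construction, so $V_\tau=\bigoplus_{\rho\subset\tau}N_\rho$ for every $\tau$, including $\tau=[n]$. Given linear forms $\phi_\tau$ that agree under restriction, define $\phi$ to be $\phi_\rho$ on $N_\rho$ for $\rho\in\Delta$, and zero on the other $N_\rho$. Then $\phi$ extends every $\phi_\tau$. \qed

\medskip
\noindent{\bf Proof of Lemma~\ref{hook}.} The transposition $(i,i+1)$ acts on $Z$ as the reflection in $W_i=\{x\in Z:x_i=x_{i+1}\}$, so its fixed space in $\Lambda^kZ$ is $\Lambda^kW_i$. Exterior powers commute with intersections of subspaces, which proves the first claim. For $k=0$, compatibility says that $t_\tau=t_\emptyset$ for all $\tau$.

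Let $k\ge1$. Identify $\Lambda^{j}\R^n$ with the space of $(j-1)$-chains of the full simplex on $[n]$. The boundary map $\partial$ is then contraction with $(1,\dots,1)$. The jump map $x\mapsto(x_i-x_{i+1})_{i\in[n]}$ is a linear bijection of $Z$, and it takes $Z_\tau$ onto the vectors supported on $\tau$ with sum zero. It therefore takes $\Lambda^kZ_\tau$ onto the kernel of $\partial$ in $\Lambda^k\R^\tau$. As a simplex is acyclic, this kernel is $B_\tau=\partial(\Lambda^{k+1}\R^\tau)$. So it suffices to study linear forms $\phi_\tau$ on $B_\tau$ that agree under restriction.

Such a family defines a $k$-cochain on $\Delta$ by $z(\rho)=\phi_\rho(\partial\rho)$, for oriented faces $\rho$ with $k+1$ elements. It satisfies
\begin{equation}\label{cocycle}
\phi_\tau(\partial c)=z(c)\quad\text{for every $k$-chain $c$ supported on }\tau\in\Delta .
\end{equation}
Taking for $c$ the boundary of a $(k+1)$-face shows that $z$ is a cocycle. Conversely, every cocycle $z$ defines such a family through \eqref{cocycle}, because a $k$-cycle on the simplex $\tau$ is a boundary there. The $\phi_\tau$ have a common extension if and only if there is a linear form $y$ on $\Lambda^k\R^n$ with $z=y\circ\partial$ on $\Delta$. This says that $z$ is a coboundary. \qed

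\medskip
\noindent{\bf Proof of Theorem~\ref{thm3}.} Clearly (ii) implies (i).

Assume (iii), and let $T_\tau$, $\tau\in\Delta$, be oracle estimators of order at most $d$. Let $V$ be the span of all statistics obtained from them by permuting the arguments. If $\rho\subset\tau$, then $T_\tau-T_\rho$ has mean zero on $\cM_\rho$, so $R_\rho T_\tau=R_\rho T_\rho$ by Lemma~\ref{complete}. Thus $t_\tau=R_\tau T_\tau$ is a compatible family. If $V$ glues, there is $T\in V$ with $R_\tau T=R_\tau T_\tau$ for all $\tau\in\Delta$. This $T$ is unbiased on $\cM(\Delta)$, which is (ii). By Lemmas~\ref{nonhook} and \ref{hook}, it remains to show that $\Lambda^kZ$ with $k\ge1$ can occur in $V$ only if $k\le d$ and $k<|\cX|$.

For the first inequality we may assume $d<n$. The space $V$ lies in a finite-dimensional representation spanned by statistics that each depend on at most $d$ observations. Project this representation equivariantly onto the copy of $\Lambda^kZ$. Some spanning statistic has a nonzero image, and that image is fixed by all permutations of some set of $n-d$ indices. This subgroup is conjugate to $G_\tau$ for $\tau=\{1,\dots,d,n\}$. So $\Lambda^kZ_\tau\ne0$, and $k\le\dim Z_\tau=d$. For the second inequality, let $e_i$ be the coordinate vectors. The element $(e_2-e_1)\wedge\dots\wedge(e_{k+1}-e_1)$ of $\Lambda^kZ$ changes sign under each transposition of the first $k+1$ indices. A nonzero function on $\cX^n$ with this property requires $k+1$ distinct points in $\cX$.

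Finally, suppose that (iii) fails for some $k$. Choose distinct points $x_0,\dots,x_k\in\cX$, and let $I_a\in\R^n$ have entries $1\{X_i=x_a\}$. The map
\[
\omega\mapsto\langle\omega,\ I_1\wedge\dots\wedge I_k\rangle
\]
takes $\Lambda^kZ$ equivariantly to bounded statistics of order at most $k$. It is injective, because $I_1\wedge\dots\wedge I_k$ takes every value $e_{i_1}\wedge\dots\wedge e_{i_k}$ with distinct indices. By Lemma~\ref{hook}, its image $V$ contains a compatible family $(t_\tau)$ that does not come from any element of $V$.

For $\bP\in\cM(\Delta)$ with set of change points $\rho$, put $\Psi(\bP)=\E_{\bP}t_\rho$. If $\rho\subset\tau\in\Delta$, then $\E_{\bP}t_\tau=\E_{\bP}R_\rho t_\tau=\Psi(\bP)$, so the $t_\tau$ are oracle estimators. If a statistic $T$ were unbiased for $\Psi$, Lemma~\ref{complete} would give $R_\tau T=t_\tau$ for all $\tau\in\Delta$. The span of $V$ and the permuted copies of $T$ is finite-dimensional, so it has an equivariant projection onto $V$. This projection commutes with every $R_\tau$, and the image $t\in V$ of $T$ would satisfy $R_\tau t=t_\tau$ for all $\tau\in\Delta$. This contradiction shows that (i) fails. \qed

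\section{Proof of Theorems~\ref{thm4} and \ref{thm5}}

\noindent{\bf Proof of Theorem~\ref{thm4}.} Over $\R$ we may work with homology. The complex $\Delta_L$ is the independence complex of a power of a cycle. Such complexes are studied in \cite{Kozlov,Adamaszek}, and the deletion argument below is standard in that literature.

Since $n>2L$, both $\{i,i+L+1\}$ and $\{i+1,i+L+1\}$ are edges, so $\Delta_L$ is connected. The rotation $i\mapsto i+1$ is a simplicial automorphism. It maps no nonempty face to itself, because $[n]\notin\Delta_L$. It therefore has no fixed point, and its Lefschetz number is zero. If all homology in positive degrees vanished, that number would be one. Hence $d_{n,L}$ is finite.

For the lower bound, let $\Gamma$ be a complex and $F$ a set of vertices no two of which lie in a common face. Let $\Gamma'$ consist of the faces that avoid $F$. The sequence of the pair $(\Gamma,\Gamma')$ gives an exact sequence of reduced homology groups
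\begin{equation}\label{delete}
\tilde H_k(\Gamma')\to\tilde H_k(\Gamma)\to\bigoplus_{j\in F}\tilde H_{k-1}(\mathrm{link}\,j).
\end{equation}
Let $\Pi_N$ be the complex of subsets of $\{1,\dots,N\}$ whose elements differ by at least $L$, with $\Pi_N=\{\emptyset\}$ for $N\le0$. We claim that
\begin{equation}\label{path}
\tilde H_k(\Pi_N)=0\quad\text{if }(k+1)(2L-1)<N .
\end{equation}
For $N\le0$ the condition forces $k\le-2$, and there is nothing to prove. For $N\ge1$, take $F=\{2,\dots,\min(L,N)\}$. Then $\Gamma'$ is a cone with apex $1$. The link of $j\in F$ is a copy of $\Pi_{N-j-L+1}$, and $N-j-L+1\ge N-(2L-1)>k(2L-1)$. So \eqref{path} follows from \eqref{delete} by induction.

Now take $\Gamma=\Delta_L$ and $F=\{1,\dots,L-1\}$. Then $\Gamma'$ is a copy of $\Pi_{n-L+1}$, and each link is a copy of $\Pi_{n-2L+1}$. If $(k+1)(2L-1)<n-L+1$, both outer terms in \eqref{delete} vanish by \eqref{path}. This is the lower bound.

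For the upper bound, put $q=\lceil n/(2L-1)\rceil\ge2$, and first let $L\ge3$. We have $q\le(n+2L-2)/(2L-1)$. Hence $q(L+1)\le n$ as soon as $n\ge2L+4+6/(L-2)$, and so whenever $n\ge2L+10$. We can then place $i_1,\dots,i_q$ around the circle with all successive distances in $[L+1,2L-1]$. The sets formed by choosing at most one element from each pair $\{i_j,i_j+1\}$ are faces of $\Delta_L$, and they form a sphere of dimension $q-1$. Its fundamental cycle involves the face $\{i_1,\dots,i_q\}$. That face is maximal in $\Delta_L$, as none of its segments has length $2L$ or more. So the cycle is not a boundary, and $d_{n,L}\le q-1<n/(2L-1)$.

For $L=2$, Kozlov \cite{Kozlov} proved that $\Delta_2$ is homotopy equivalent to $S^{j-1}\vee S^{j-1}$ if $n=3j$, and to $S^{j-1}$ if $n=3j\pm1$. Thus $d_{n,2}=j-1<n/3$. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm5}.} Write $\cE=\cE_L(\psi)$. Clearly $r_n\ge r_n^O$. For a bounded kernel $h$, which we may take symmetric, apply Theorem~\ref{thm1} to the class of all distributions with $m=K=L$. This gives
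\[
r_n\le\sup_{P\in\cP}|\psi(P)-P^Lh|+(2L+1)\|h\|_\infty\sqrt{L/n},
\]
so $\limsup_nr_n\le\cE$.

For the lower bound, let $\lambda$ dominate $\cP$, and let $\|\cdot\|$ denote the total variation norm. Let $\nu$ range over the finitely supported signed measures on $\cP$ with $\|\nu\|\le1$. Let $h$ range over the ball of radius $M$ in $L^\infty(\lambda^L)$, which is weak$^*$ compact. The function $\int\{\psi(P)-P^Lh\}\,\nu(dP)$ is affine and continuous in each of $h$ and $\nu$. By the minimax theorem \cite{Sion},
\[
\cE\le\min_h\sup_\nu\int\{\psi(P)-P^Lh\}\,\nu(dP)=\sup_\nu\left\{\int\psi\,d\nu-M\Big\|\int P^L\,\nu(dP)\Big\|\right\}.
\]
Since $\psi$ is bounded, there are $\nu_M$ with $\liminf_M\int\psi\,d\nu_M\ge\cE$ and $\|\int P^L\,\nu_M(dP)\|\to0$ as $M\to\infty$. In particular $\nu_M(\cP)\to0$, so $s_M=\max\{1/2,\nu_M^+(\cP),\nu_M^-(\cP)\}\to1/2$. Fix $P_0\in\cP$, and define two probability measures on $\cP$ by
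\[
\mu_M^\pm=s_M^{-1}\left[\nu_M^\pm+\{s_M-\nu_M^\pm(\cP)\}\delta_{P_0}\right].
\]
Then $\liminf_M\int\psi\,d(\mu_M^+-\mu_M^-)\ge2\cE$ and $\|\int P^L\,(\mu_M^+-\mu_M^-)(dP)\|\to0$.

Take the segmentation $\tau$ with $N=\lfloor n/L\rfloor-1$ segments of length $L$ and one remaining segment. Give the remaining segment the law $P_0$, and draw the laws of the others independently from $\mu_M^\pm$. Write $\E^\pm$ for the resulting expectations. For fixed $n$, the distance in total variation between the two laws of the data tends to zero as $M\to\infty$. Any estimator $T$ may be truncated at $\pm\sup|\psi|$ without increasing its risk, and then $\E^+T-\E^-T\to0$. Therefore
\[
2\sup_{\cM_\tau}\E|T-\bar\psi|\ge\E^+(\bar\psi-T)+\E^-(T-\bar\psi)\ge\frac{NL}{n}\,2\cE-o(1).
\]
Since $NL\ge n-2L$, the proof is complete. \qed

\section{Additional proofs}

\noindent{\bf Proof of Proposition~\ref{prop2}.} Write $I_a=[i-a,i-a+L-1]$ and $I_a'=[i-a,i-a+L]\setminus\{i\}$. Choose $b\in\{0,\dots,L-1\}$ such that all observations in $I_b$ have law $P_i$. For $1\le a\le b$, the set $I_a'$ is obtained from $I_{a-1}$ by replacing $i$ with $i-a\in I_b$. For $b<a\le L-1$, it is obtained from $I_a$ by replacing $i$ with $i-a+L\in I_b$. These replacements do not change the expectation of the symmetric kernel $h$. So all terms of $\E A_i(h)$ cancel except $\E h(X_{I_b})=P_i^Lh$.

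For the second claim, let $\gamma_j$ be the $j$-th cumulant of the noise and $m_j=\E X_i^j$. The recursion between moments and cumulants reads
\[
\gamma_k=m_k-m_1m_{k-1}-\sum_{j=2}^{k-1}\binom{k-1}{j-1}\gamma_j\,m_{k-j},\qquad k\ge2 .
\]
The kernel $h_k(x,y)=(x-y)(x^{k-1}-y^{k-1})/2$ satisfies $P_i^2h_k=m_k-m_1m_{k-1}$. With $L=2$, define recursively
\[
\hat\gamma_k=A_{3k-4}(h_k)-\sum_{j=2}^{k-1}\binom{k-1}{j-1}\hat\gamma_j\,X_{3k-4}^{k-j}.
\]
The statistic $\hat\gamma_j$ depends only on $X_1,\dots,X_{3j-3}$, so it is independent of $X_{3k-4}$ for $j<k$. By induction, $\E\hat\gamma_k=\gamma_k$ over $\Theta_2$. \qed

\end{document}
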